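# Exact Solvability Conditions for Gain-scheduled Leader-follower Tracking under Proportional Energy-bounded Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leader-follower tracking for identical parameter varying agents which are physically coupled over one directed graph and communicate over another, rooted at the leader. Suppose the couplings are energy-bounded and have proportional output matrices. We show that a continuous gain-scheduled protocol with bounded worst-case cost exists for some positive parameter rate if and only if $\mu\gamma(\rho)<1$ for all parameter values $\rho$. Here $\gamma(\rho)$ is the optimal $H_\infty$ level of one agent, and $\mu$ depends on the weighted coupling graph alone. If the condition fails, no centralized nonlinear controller succeeds. An analogous equivalence holds at every prescribed rate for dynamic linear controllers. For memoryless couplings with arbitrary output matrices, we give a sufficient condition which strictly extends the theorem of Cheng and Ugrinovskii.

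## 1 Introduction

A basic aim of cooperative control is to reduce a design problem for a network to a problem for one agent. For identical, decoupled linear agents this reduction is well understood: stabilizability of an agent and a spanning tree in the communication graph are enough for synchronization [5]. The situation is less clear when the agents, including the leader, also act on each other through uncertain physical links. The network then has two unrelated graphs, and in general no change of coordinates decouples both.

Cheng and Ugrinovskii [1] considered this two-graph problem for linear parameter varying (LPV) agents. Their main theorem gives a continuous protocol schedule and a cost bound, provided that $N$ coupled linear matrix inequalities (LMIs), one per follower, are feasible at each design point and the parameter varies slowly. Time-invariant versions with dynamic couplings appear in [2, 3]. All these conditions are only sufficient. Those of [1] also contain a factor $N$ whenever a follower acts on the leader. Their infeasibility does not tell us whether the obstacle is the coupling, the restricted communication, or the method.

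The closest exact result known to us is due to Li, Duan, Xie and Liu [4]. They reduce distributed quadratic stabilization to a single-agent $H_\infty$ problem, for time-invariant agents with local uncertainties, undirected communication and no physical coupling. Local dynamic uncertainties are treated in [6], and robustness of given networks to uncertain links is analyzed in [7, 8]. LMI designs for LPV networks include [9, 10].

The main contribution of this paper is an exact reduction of the two-graph problem to a single agent (Theorem 4). It holds for energy-bounded couplings with proportional output matrices and for every communication graph rooted at the leader. The coupling graph enters through one number $\mu$, which is at most twice its largest weighted in-degree. For slow parameter variation, a static protocol succeeds whenever any centralized controller does. At a prescribed rate, a dynamic protocol using the same relative measurements succeeds whenever a stabilizing centralized LPV controller does.

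For the smaller, memoryless uncertainty class of [1], we do not claim necessity for every agent model. For that class we prove the following:

- The main theorem of [1], with its gains and cost bound, is a special case of our design theorem (Theorem 2).
- With proportional output matrices, one $n\times n$ inequality is equivalent to the centralized test with an unstructured Lyapunov matrix and one multiplier per edge (Theorem 3).
- Knowledge of the communication graph, required in [1], can be replaced by adaptation (Corollary 1).
- For every coupling graph, the constant $\mu$ is sharp. On a ring example, the admissible coupling strength is of order $1$, whereas [1] certifies at most order $N^{-1/2}$ (Section 4).

Several ideas come from earlier work. Lemma 2 is a variant of the lossless S-procedure [11], which Savkin and Petersen [12] used to compare nonlinear and linear centralized control. Interpolation of schedules follows [1, 13]. The splitting into fast and slow variables is classical in high-gain feedback [14], and our dynamic protocol is a linear analogue of integral sliding mode control [15]. Adaptive consensus gains on directed graphs appear in [16], and their analysis by column diagonal dominance in [17].

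Section 2 states the problem and defines $\mu$. Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

## 2 Problem Formulation and Preliminaries

### 2.1 Interconnection and communication graphs

Both graphs are directed, have nodes $0,\dots,N$ and have no self-loops. Node $0$ is the leader.

The coupling graph has edges $k=1,\dots,L$, and edge $k$ leads from node $j_k$ to node $i_k$. Let $\iota_1,\dots,\iota_N$ be the unit vectors of $\mathbb R^N$ and let $\iota_0=0$. Define
$$
h_k=\iota_{i_k}-\iota_{j_k},\qquad f_k=\begin{cases}-\iota_{i_k},& i_k\ne0,\\ \mathbf 1,& i_k=0,\end{cases}\qquad F=[f_1\ \cdots\ f_L].
$$

Let $N_i^c$ be the set of nodes that follower $i$ observes, possibly including the leader. Let $H$ be the Laplacian of the communication graph with the leader's row and column deleted.

**Assumption 1.** Every follower can be reached from the leader in the communication graph.

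Then $H$ is a nonsingular M-matrix, so $-H$ is Hurwitz and $H^{-1}$ has nonnegative entries. In contrast to [1], the follower subgraph need not have a spanning tree.

### 2.2 Notation

We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|$ for the $L_2[0,T]$ norm, and $\operatorname{spr}$ for the spectral radius. The set $\Gamma$ is a compact interval, and $\mathcal P_\nu$ consists of the functions $\rho:[0,\infty)\to\Gamma$ with Lipschitz constant at most $\nu$.

A *schedule* is a continuous, piecewise $C^1$, symmetric positive definite matrix function on $\Gamma$. In a matrix inequality, $\dot P$ means $\pm\nu\,dP/d\rho$. The inequality is required for all $\rho$, both signs and both one-sided derivatives. Our inequalities are affine in $\dot P$. Hence they hold almost everywhere with $\dot P=\frac{d}{dt}P(\rho(t))$ for each $\rho\in\mathcal P_\nu$, because $\dot\rho=0$ at almost all times when $\rho$ is at a corner.

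We use Finsler's lemma in the following form. Let symmetric matrices $\Psi$ and $G\ge0$ depend continuously on a parameter in a compact set. If $\Psi$ is always negative definite on $\ker G$, then $\Psi-cG<0$ for all parameter values once $c$ is large. Indeed, violating unit vectors for $c\to\infty$ would have a limit point contradicting the hypothesis.

### 2.3 Problem formulation

The agents are described by
$$
\dot x_i=A(\rho(t))x_i+B_1u_i+B_2\sum_{k:\,i_k=i}w_k,\qquad z_k=C_k(x_{j_k}-x_{i_k}),\tag{1}
$$
where $x_i\in\mathbb R^n$, $u_0=0$, and $A(\cdot)$ is continuous. Let $Q>0$ and $R>0$ be given weights. We take $B_1$ to have full column rank. This loses nothing, since $u_i$ can be restricted to the range of $R^{-1}B_1'$. The columns of $B_\perp$ form a basis of $\ker B_1'$. Inequalities involving $B_\perp$ are void if this kernel is zero.

The errors $e_i=x_0-x_i$ satisfy
$$
\dot e=(I\otimes A)e-(I\otimes B_1)u+(F\otimes B_2)w,\qquad z_k=(h_k'\otimes C_k)e.\tag{2}
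$$
We consider two classes of trajectories, each defined by a constraint on every edge:
$$
\Xi:\ |w_k(t)|\le|z_k(t)|\ \text{ a.e.};\qquad\quad \Xi_2:\ \int_0^T|w_k|^2dt\le\int_0^T|z_k|^2dt\ \text{ for all }T.\tag{3}
$$
The memoryless class $\Xi$ is that of [1], where $w_k=\Delta_k(t)z_k$ and $|\Delta_k|\le1$. The energy-bounded class $\Xi_2\supset\Xi$ also admits delays and unmodelled link dynamics; cf. [2].

The cost is $\mathcal J=\int_0^\infty\ell(e,u)\,dt$, where $\ell=e'(I\otimes Q)e+u'(I\otimes R)u$. A *controller* is any nonanticipating map from the initial states, $\rho$ and $w$ to a locally square integrable $u$. This includes all well-posed centralized nonlinear feedbacks.

**Problem 1.** Given a set of parameter trajectories and one of the classes (3), find a controller for which $\sup\mathcal J<\infty$ for each initial state. The supremum is over the given parameter trajectories and couplings.

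The *static protocols* of [1] are
$$
u_i=-K_i(\rho(t))\zeta_i,\qquad \zeta_i=\sum_{j\in N_i^c}(x_j-x_i),\tag{4}
$$
so that $\zeta=(H\otimes I)e$.

An *LPV controller* is a finite-dimensional linear system, started at zero, whose coefficients are continuous functions of $\rho(t)$. It is *centralized* if its input is $e$. It is *stabilizing* if the closed loop with zero coupling inputs is exponentially stable, uniformly over $\mathcal P_\nu$. In a *dynamic protocol*, each follower uses an LPV controller whose only input is $\zeta_i$.

### 2.4 The coupling index and the single-agent problem

The exact results use the following assumption, which holds in the example of [1].

**Assumption 2.** $L\ge1$ and $C_k=a_kC$, where $a_k>0$ and $C\neq0$.

Let $E$ have rows $a_kh_k'$, and put $M=EF$. In terms of Kronecker deltas, $M_{kl}=a_k(\delta_{j_ki_l}-\delta_{i_ki_l})$, so $M$ does not depend on which node is the leader. The *coupling index* is
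$$
\mu=\inf_\Theta|M_\Theta|,\qquad M_\Theta=\Theta^{-1/2}M\Theta^{1/2},\quad \Theta=\operatorname{diag}\{\theta_k\}>0.\tag{5}
$$
It can be computed by bisection on the LMI $M\Theta M'<t^2\Theta$. Let $\mathcal A$ and $\mathcal D$ be the adjacency and in-degree matrices of the coupling graph with weights $a_k$.

**Lemma 1.** *Under Assumption 2,*
$$
0<\operatorname{spr}(\mathcal D-\mathcal A)\le\mu\le\operatorname{spr}(\mathcal D+\mathcal A)\le2\max_i\mathcal D_{ii}.
$$
*There is a nonzero $Z\in\mathbb R^{L\times r}$, $r\le L$, whose rows satisfy*
$$
|(M'Z)_k|\ge\mu|Z_k|,\qquad k=1,\dots,L.\tag{8}
$$
*If the graph is bipartite, then $\mu=\operatorname{spr}(\mathcal D+\mathcal A)$ and one can take $r=1$.*

*Proof.* Using the unit vectors $\hat\iota_0,\dots,\hat\iota_N$ of $\mathbb R^{N+1}$, write $M=\hat E\hat F$. Here $\hat E$ has rows $a_k(\hat\iota_{j_k}-\hat\iota_{i_k})'$ and $\hat F$ has columns $\hat\iota_{i_k}$. Since $\hat F\hat E=\mathcal A-\mathcal D$ has negative trace, $\mu\ge\operatorname{spr}M=\operatorname{spr}(\mathcal D-\mathcal A)>0$.

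Similarly, the entrywise absolute value $\bar M$ has spectral radius $\operatorname{spr}(\mathcal D+\mathcal A)$, which is at most the largest row sum of $\mathcal D+\mathcal A$. Let $G=\bar M+\delta\mathbf 1\mathbf 1'$, $\delta>0$. Choose $\theta_k$ as the ratio of the $k$th entries of its right and left Perron vectors. The two Perron vectors of $G_\Theta$ then coincide, so $|M_\Theta|\le|G_\Theta|=\operatorname{spr}G$. Let $\delta\to0$.

By (5), the convex cone $\{M\Theta M'-\mu^2\Theta\}$ contains no negative definite matrix. Separation gives a nonzero positive semidefinite matrix $ZZ'$ with $\operatorname{tr}Z'(M\Theta M'-\mu^2\Theta)Z\ge0$ for every $\Theta$. This is (8).

For a bipartite graph, a diagonal sign matrix makes $\mathcal D-\mathcal A$ similar to $\mathcal D+\mathcal A$. The two bounds then agree, $-\mu$ is an eigenvalue of $M'$, and a real eigenvector serves as $Z$. $\square$

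The single-agent problem concerns the system
$$
\dot x=A(\rho)x-B_1v+B_2\omega.\tag{6}
$$
For constant $\rho$, let $\gamma(\rho)$ be the infimum of the $H_\infty$ norm from $\omega$ to $Cx$ over stabilizing static state feedbacks. Let $\gamma_\nu$ be the infimum, over stabilizing LPV controllers with input $x$, of the worst $L_2$ gain from $\omega$ to $Cx$ on $\mathcal P_\nu$. An empty infimum is $\infty$.

By the bounded real lemma and elimination of the feedback gain [18], $\mu\gamma(\rho)<1$ if and only if some $Y>0$ satisfies
$$
B_\perp'\big(A(\rho)Y+YA(\rho)'+\mu^2B_2B_2'+YC'CY\big)B_\perp<0.\tag{7}
$$

## 3 The Main Results

We first derive a necessary condition for fixed parameters. We then construct protocol schedules, and finally combine the two directions. Throughout,
$$
\Sigma=\sum_k\theta_k^{-1}\big(|z_k|^2-|w_k|^2\big).
$$

### 3.1 A necessary condition for fixed parameter systems

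The two lemmas below will also be needed for varying parameters.

**Lemma 2.** *Let Assumption 2 hold. Let $\mathcal P$ consist of one constant function, or let $\mathcal P=\mathcal P_\nu$ with $\nu>0$. Suppose a controller solves Problem 1 for $(\mathcal P,\Xi_2)$. Then there are constants $\theta_k>0$ with the following property. For all $\hat\rho\in\mathcal P$, $T>0$ and $w\in L_2[0,T]$, there is $u\in L_2[0,T]$ for which the solution of (2) with $e(0)=0$ satisfies*
$$
\int_0^T(\ell+\Sigma)\,dt\le0.\tag{9}
$$
*For a stabilizing centralized LPV controller, $u$ is the input that this controller generates.*

*Proof.* Fix the initial state $x_i(0)=i\bar x$ with $C\bar x\ne0$, so that every $z_k(0)\ne0$. Along closed-loop trajectories put
$$
J(t)=\int_0^t\ell\,ds,\qquad b_k(t)=\int_0^t\big(|z_k|^2-|w_k|^2\big)ds.
$$
Call a trajectory on $[0,t]$ with parameter from $\mathcal P$ a *history* if, for all $k$, $b_k\ge0$ on $[0,t]$ and $b_k(t)>0$. Zero coupling inputs give a history. Any history, continued with zero coupling inputs, belongs to $\Xi_2$. Hence $J(t)$, and therefore each $b_k(t)$, is bounded above over all histories.

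It follows that
$$
\Phi=J(t)+\sum_k\log b_k(t)
$$
has a finite supremum $\Phi^*$. Along a maximizing sequence of histories, the terminal values of $b_k$ are also bounded away from zero. Pass to a subsequence, indexed by $j$, along which they converge to limits $\theta_k>0$.

Now fix $\hat\rho$, $T$ and $w$. Prolong the $j$th history with zero coupling inputs, moving the parameter to $\hat\rho(0)$ and holding it there. The cost is finite, so we can stop at a subsequent time $t_j$ with $|e(t_j)|\le1/j$. For a stabilizing LPV controller we also make the norm of its state at most $1/j$. No term of $\Phi$ decreases during this prolongation, and $\Phi\le\Phi^*$. Therefore
$$
\delta_j:=\Phi^*-\Phi(t_j)\to0,\qquad b_k(t_j)\to\theta_k.
$$

Let $s_j=(\delta_j+1/j)^{1/4}$. On $[t_j,t_j+T]$ apply the time shifts of $\hat\rho$ and $s_jw$. For large $j$ the result is again a history. Denote the response on this interval, shifted to $[0,T]$, by $s_j(e^j,u^j,z^j)$. Then
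$$
s_j^2\int_0^T\ell(e^j,u^j)\,dt+\sum_k\log\Big(1+s_j^2\,\frac{\|z_k^j\|^2-\|w_k\|^2}{b_k(t_j)}\Big)\le\delta_j.\tag{10}
$$
The sum is bounded below by $-O(s_j^2)$, and $\delta_j/s_j^2\to0$. Thus $u^j$ is bounded in $L_2[0,T]$, and a subsequence converges weakly to some $u$. Since $e^j(0)\to0$, the functions $e^j$ converge uniformly to the zero-state response to $(u,w)$.

Divide (10) by $s_j^2$ and use weak lower semicontinuity to obtain (9). In the LPV case, linearity shows that $u^j$ converges to the zero-state closed-loop input. $\square$

The multipliers depend on the controller. The next lemma shows that, whatever they are, the network contains a copy of (6) with weight at least $\mu$.

**Lemma 3.** *Under the hypotheses of Lemma 2 there is $\varepsilon>0$ such that, for all $\rho\in\mathcal P$, $T>0$ and $\omega\in L_2[0,T]$, some $v$ makes the zero-state solution of (6) satisfy*
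$$
\mu^2\|Cx\|^2+\varepsilon\big(\|x\|^2+\|v\|^2\big)\le\|\omega\|^2.\tag{11}
$$
*In the LPV case, $v$ is generated by one stabilizing LPV controller with input $x$.*

*Proof.* Take $\Theta$ from Lemma 2, and let $s=|M_\Theta|\ge\mu$. Choose unit vectors $\phi,\psi$ with $M_\Theta\phi=s\psi$, and set
$$
g=F\Theta^{1/2}\phi,\qquad \alpha=s^{-1}E'\Theta^{-1/2}\psi.
$$
Then $\alpha'g=1$. Apply Lemma 2 to $w=(\Theta^{1/2}\phi)\otimes\omega$. The signals $x=(\alpha'\otimes I)e$ and $v=(\alpha'\otimes I)u$ satisfy (6). Moreover, $sCx=(\psi'\Theta^{-1/2}\otimes I)z$. Hence
$$
\sum_k\theta_k^{-1}|w_k|^2=|\omega|^2,\qquad \sum_k\theta_k^{-1}|z_k|^2\ge s^2|Cx|^2,\qquad \ell\ge\varepsilon(|x|^2+|v|^2)
$$
for some $\varepsilon>0$. Now (9) gives (11).

In the LPV case, let $U\in\mathbb R^{(N-1)\times N}$ have kernel spanned by $g$, and put $\tilde e=(U\otimes I)e$. The map $e\mapsto(x,\tilde e)$ is invertible, and
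$$
\dot{\tilde e}=(I\otimes A)\tilde e-(U\otimes B_1)u
$$
does not involve $\omega$. This equation and the centralized controller together form an LPV controller with input $x$ and output $v$. Its closed loop with (6) is the network closed loop in other coordinates, so it is stabilizing. $\square$

**Theorem 1.** *Let Assumption 2 hold and let $\rho$ be constant. If any controller solves Problem 1 for $\Xi_2$, then $\mu\gamma(\rho)<1$.*

*Proof.* Put $W=\mu^2C'C+\varepsilon I$. Given $q\in L_2[0,T]$, solve $\dot p=-A'p-q$, $p(T)=0$, and apply Lemma 3 to $\omega=B_2'p$. Integrating $\frac d{dt}p'x$ and using (11) gives
$$
\|\omega\|^2=\int_0^T(q'x+p'B_1v)\,dt\le\big(\|W^{-1/2}q\|^2+\varepsilon^{-1}\|B_1'p\|^2\big)^{1/2}\|\omega\|.
$$
Reverse time. The quadratic form
$$
\varsigma(p,q)=q'W^{-1}q+\varepsilon^{-1}|B_1'p|^2-|B_2'p|^2
$$
then has a nonnegative integral along every trajectory of $\dot p=A'p+q$ starting at zero. For a controllable system this implies the existence of a nonnegative quadratic storage function [19]. That is, some $Y\ge0$ satisfies $2p'Y(A'p+q)\le\varsigma(p,q)$ for all $p,q$. Taking $q=WYp$ yields
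$$
AY+YA'+YWY+B_2B_2'\le\varepsilon^{-1}B_1B_1'.
$$

The pair $(A,B_1)$ is stabilizable, because the cost with $w=0$ is finite for every initial state. The inverse $Y_0>0$ of the LQR Riccati solution for the weights $2W$ and $\varepsilon I$ satisfies
$$
AY_0+Y_0A'+Y_0WY_0<\varepsilon^{-1}B_1B_1'.
$$
Choose $\tau\in(0,1)$ with $\tau W\ge\mu^2C'C$, and let $Y_1=\tau Y+(1-\tau)Y_0>0$. By convexity,
$$
B_\perp'(AY_1+Y_1A'+Y_1WY_1+\tau B_2B_2')B_\perp<0.
$$
Thus $\mu^2Y_1/\tau$ satisfies (7). $\square$

### 3.2 Construction of continuous protocol schedules

The next theorem allows arbitrary matrices $C_k$. Its Lyapunov function uses one graph weight, $S$, for the coupling and another, $X$, for the communication. This is why the two graphs need not be compatible.

**Theorem 2.** *Let Assumption 1 hold. Suppose a constant $N\times N$ matrix $S>0$, a schedule $P$, continuous functions $\theta_k(\rho)>0$ and a number $\kappa>0$ satisfy*
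$$
\begin{aligned}
&S\otimes(\dot P+PA+A'P)+\sum_k\Big(\theta_k\,Sf_kf_k'S\otimes PB_2B_2'P+\theta_k^{-1}h_kh_k'\otimes C_k'C_k\Big)\\
&\qquad+I\otimes\big(Q-\kappa PB_1R^{-1}B_1'P\big)<0.
\end{aligned}\tag{12}
$$
*The following statements hold for $(\mathcal P_\nu,\Xi)$. If the $\theta_k$ are constant, they also hold for $(\mathcal P_\nu,\Xi_2)$.*

*(i) If $D=\operatorname{diag}\{d_i\}$ satisfies*
$$
SDH+H'DS-H'D^2H\ge\kappa I,\tag{13}
$$
*then (4) with $K_i=-d_iR^{-1}B_1'P$ guarantees $\mathcal J\le e(0)'\big(S\otimes P(\rho(0))\big)e(0)$.*

*(ii) Whether or not (13) is solvable, there is $c_0>0$ such that, for every $c>c_0$, the common gain $K_i=-cR^{-1}B_1'P$ guarantees*
$$
\mathcal J\le\max\Big\{1,\frac{c^2|H|^2}{c-c_0}\Big\}\;e(0)'\mathbf P(\rho(0))e(0).\tag{14}
$$
*Here $\mathbf P=S\otimes(P-P_1)+X\otimes P_1$, where $P_1=PB_1(B_1'PB_1)^{-1}B_1'P$ and $XH+H'X=I$.*

*Proof.* Put $V_0=e'(S\otimes P)e$ and $y=(I\otimes R^{-1/2}B_1'P)e$. Let $\dot V^\circ$ denote the derivative of a function $V$ along (2) with $u=0$. By a Schur complement, (12) says that
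$$
\dot V_0^\circ+\Sigma+e'(I\otimes Q)e<\kappa|y|^2\qquad\text{for }(e,w)\ne0.\tag{15}
$$
In both cases of the theorem, $\int_0^T\Sigma\,dt\ge0$ for all $T$.

(i) The control adds $-2y'(SDH\otimes I)y$ to $\dot V_0^\circ$, and its running cost is $|(DH\otimes I)y|^2$. Hence (13) and (15) give $\dot V_0+\Sigma+\ell\le0$. Integration gives the bound.

(ii) Since $0\le P_1\le P$ and $X>0$, the function $V=e'\mathbf Pe$ is positive definite. The difference
$$
V-V_0=e'\big((X-S)\otimes P_1\big)e
$$
is a quadratic form in $y$ with parameter dependent coefficients. Therefore $\dot V^\circ=\dot V_0^\circ$ whenever $y=0$. Apply Finsler's lemma on each smooth piece of $\Gamma$, with $\dot\rho\in[-\nu,\nu]$. By (15), there is $c_0>0$ with
$$
\dot V^\circ+\Sigma+e'(I\otimes Q)e\le c_0|y|^2.\tag{16}
$$
Because $P_1B_1=PB_1$, we have $\mathbf P(I\otimes B_1)=X\otimes PB_1$. The control thus adds $-2c\,y'(XH\otimes I)y=-c|y|^2$ to $\dot V^\circ$. It follows that
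$$
\int_0^\infty\big(e'(I\otimes Q)e+(c-c_0)|y|^2\big)dt\le V(0).
$$
Since $u'(I\otimes R)u\le c^2|H|^2|y|^2$, this proves (14). $\square$

**Remark 1.** Theorem 2 of [1] is a special case of part (i). In this remark, $Y_\rho$, $\nu_{ij}$, $\mu_{ij}$, $\vartheta_i$, $\sigma>0$, $\hat\lambda$ and $q$ have their meanings from [1]. Let $\hat P=Y_\rho^{-1}$. For an edge from $j$ to $i$, put
$$
\hat\theta_k=\nu_{ij}^{-1}+\mu_{ij}^{-1}\ \ (i,j\ne0),\qquad \hat\theta_k=\nu_{i0}^{-1}\ \ (j=0),\qquad \hat\theta_k=(N\mu_{0j})^{-1}\ \ (i=0).
$$
We have $\mathbf 1\mathbf 1'\le NI$ and $|a-b|^2\le(\nu_{ij}^{-1}+\mu_{ij}^{-1})(\nu_{ij}|a|^2+\mu_{ij}|b|^2)$. So the sum in (12), evaluated at $(I,\hat P,\hat\theta_k)$, is bounded by the block diagonal matrix of the coupling terms in the Riccati inequalities of [1]. The rate condition of [1] gives
$$
\dot{\hat P}\le q\big(\hat PB_1R^{-1}B_1'\hat P+\sigma^2Q/\hat\lambda\big).
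$$
With $\lambda=\hat\lambda/((1-q)\sigma^2)$, inequality (12) therefore holds for
$$
S=I,\qquad P=\lambda\hat P,\qquad \theta_k=\hat\theta_k/\lambda,\qquad \kappa=(1-q^2)\sigma^2/\hat\lambda.
$$
For $d_i=(\lambda\sigma\vartheta_i)^{-1}$, the left side of (13) is at least $[2(1-q)-(1-q)^2](\sigma^2/\hat\lambda)I=\kappa I$. Part (i) returns exactly the gains and the cost bound of [1].

Under Assumption 2, condition (12) reduces to an inequality for one agent, in a schedule $Y$ and a continuous function $\theta(\rho)>0$:
$$
B_\perp'\big(-\dot Y+AY+YA'+\mu^2\theta B_2B_2'+\theta^{-1}YC'CY\big)B_\perp<0.\tag{17}
$$
A Schur complement turns it into an LMI in $(Y,\theta)$. We compare it with the centralized test
$$
\mathbf B_\perp'\Big(-\dot{\mathbf Y}+\mathbf A\mathbf Y+\mathbf Y\mathbf A'+F\Theta F'\otimes B_2B_2'+\mathbf Y(E'\Theta^{-1}E\otimes C'C)\mathbf Y\Big)\mathbf B_\perp<0.\tag{18}
$$
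Here $\mathbf A=I\otimes A$ and $\mathbf B_\perp=I\otimes B_\perp$. The unknowns are an arbitrary $Nn\times Nn$ schedule $\mathbf Y$ and a continuous diagonal $\Theta(\rho)>0$. Inequality (18) must hold whenever some centralized feedback $u=\mathbf K(\rho)e$ makes $\frac d{dt}(e'\mathbf Y^{-1}e)+\Sigma$ negative definite.

**Theorem 3.** *Let Assumption 2 hold and fix $\nu\ge0$. If one of (12), (17), (18) is feasible, then so are the other two. A solution of (17) yields a solution of (12) with $P=Y^{-1}$, in which the $\theta_k$ are constant if $\theta$ is.*

*Proof.* *(12) implies (18).* Multiply (12) on both sides by $\mathbf Y=S^{-1}\otimes P^{-1}$, restrict to the range of $\mathbf B_\perp$, and drop the term containing $Q$.

*(18) implies (17).* Let $Z^1,\dots,Z^r$ be the columns of the matrix $Z$ from Lemma 1, and put $p_l=E'Z^l$. These vectors are not all zero, since $M'Z\neq0$. Define
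$$
Y=\sum_l(p_l\otimes I)'\,\mathbf Y\,(p_l\otimes I)>0,\qquad \theta=\sum_k\theta_k|Z_k|^2>0.
$$
For nonzero $\pi\in\ker B_1'$, evaluate the bracket in (18) at $p_l\otimes\pi$ and sum over $l$. The sum is negative. The first three terms contribute $\pi'(-\dot Y+AY+YA')\pi$. By (8), the fourth contributes
$$
\sum_k\theta_k|(M'Z)_k|^2\,|B_2'\pi|^2\ge\mu^2\theta|B_2'\pi|^2.
$$
For the last term use $|a|^2\ge2b'a-|b|^2$ with $b=\Theta^{1/2}Z^l\otimes q$. This gives, for any vector $q$,
$$
\sum_l\big|(\Theta^{-1/2}E\otimes C)\mathbf Y(p_l\otimes\pi)\big|^2\ge2q'CY\pi-\theta|q|^2.
$$
The choice $q=CY\pi/\theta$ proves (17).

*(17) implies (12).* By compactness, (17) remains valid with some $\bar\mu>\mu$ in place of $\mu$. Let $\Psi$ be the resulting bracket. Choose a constant $\Theta_0$ with $|M_{\Theta_0}|<\bar\mu$, and put $S=E'\Theta_0^{-1}E+\delta I$. For small $\delta>0$ we have $|S^{1/2}F\Theta_0^{1/2}|\le\bar\mu$, that is, $SF\Theta_0F'S\le\bar\mu^2S$.

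With $\Theta=\theta\Theta_0$ and $P=Y^{-1}$, the first line of (12) is at most $S\otimes P\Psi P$. This matrix is uniformly negative definite on $\ker(I\otimes B_1'P)$. Replacing $(S,\Theta)$ by $(\lambda S,\Theta/\lambda)$ multiplies the first line by $\lambda$. For large $\lambda$, it therefore stays negative definite on this kernel after $I\otimes Q$ is added. Finsler's lemma supplies $\kappa$. $\square$

The constant $c_0$ depends on both graphs. It can be replaced by locally adapted gains.

**Corollary 1.** *Let Assumption 1 and (12) hold, and put $\Lambda=(B_1'PB_1)^{-1}B_1'P$. Then the protocol*
$$
u_i=c_is_i,\qquad s_i=\Lambda(\rho)\zeta_i,\qquad \dot c_i=|s_i|,\qquad c_i(0)\ge0,\tag{19}
$$
*solves Problem 1 for $(\mathcal P_\nu,\Xi)$.*

*Proof.* Below, $\beta$ denotes constants independent of the trajectory and of the gains $c_i$. Put
$$
\bar e=\big(S^{1/2}\otimes P^{1/2}(I-B_1\Lambda)\big)e.
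$$
The quantity $|\bar e|+|s|$ is uniformly equivalent to $|e|$, and $|y|\le\beta|s|$. Since $(I-B_1\Lambda)B_1=0$ and $|w|\le\beta|e|$, we have $|\dot{\bar e}|\le\beta|e|$.

The derivation of (16) also applies with $X=0$, in which case $V=|\bar e|^2$ and $\dot V=\dot V^\circ$. Thus
$$
\tfrac d{dt}|\bar e|^2\le-\lambda_{\min}(Q)|e|^2+\beta|s|^2.
$$
Use this inequality when its last term is at most $\frac12\lambda_{\min}(Q)|e|^2$, and use $|\dot{\bar e}|\le\beta|e|$ otherwise. In either case, for some $\varepsilon>0$,
$$
\tfrac d{dt}|\bar e|\le-\varepsilon|e|+\beta|s|\quad\text{a.e.}
$$

Next, $|\dot s_i+\sum_jH_{ij}c_js_j|\le\beta|e|$. The off-diagonal entries of $H$ are nonpositive, so
$$
\tfrac d{dt}|s_i|\le-\sum_jH_{ij}c_j|s_j|+\beta|e|\quad\text{a.e.}
$$
The vector $\pi=(H')^{-1}\mathbf 1$ has positive entries. Consider
$$
\mathcal V=\lambda|\bar e|+\sum_i\pi_i|s_i|+\tfrac12\sum_i(c_i-c^*)^2.
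$$
The terms $c_i|s_i|$ cancel in the bound for $\dot{\mathcal V}$. Choosing first $\lambda$ and then $c^*$ large gives $\dot{\mathcal V}\le-|e|$. Hence $\sup|e|$, $\sup c_i$ and $\int_0^\infty|e|\,dt$ are bounded in terms of the initial state, and so is $\mathcal J$. $\square$

**Remark 2.** Under Assumption 2, any solution of (17) with $\mu$ replaced by an upper bound can be used in (19). By Lemma 1, the design then needs only the agent model, the rate $\nu$ and a bound on the weighted coupling in-degree.

### 3.3 Exact solvability conditions

We can now state the main theorem.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and consider the class $\Xi_2$.*

***(I) Slow variation.*** *The following are equivalent.*

*(a) For each constant $\rho\in\Gamma$, some controller, possibly centralized and nonlinear, solves Problem 1.*

*(b) $\mu\gamma(\rho)<1$ for all $\rho\in\Gamma$.*

*(c) For some $\nu>0$, a static protocol (4) with a common continuous gain $K(\rho)$ solves Problem 1 for $\mathcal P_\nu$.*

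*In (c), the bound (14) holds, and $\nu$ can be chosen from $A(\cdot)$, $B_1$, $B_2$, $C$ and $\mu$ alone.*

***(II) Prescribed rate.*** *For each $\nu>0$, the following are equivalent.*

*(a) A stabilizing centralized LPV controller solves Problem 1 for $\mathcal P_\nu$.*

*(b) $\mu\gamma_\nu<1$.*

*(c) A stabilizing dynamic protocol, identical at all followers, solves Problem 1 for $\mathcal P_\nu$.*

*Proof.* In both parts, (c) implies (a) directly.

**Part (I).** Theorem 1 shows that (a) implies (b). Assume (b). For each $Y>0$, the set of $\rho$ satisfying (7) is open in $\Gamma$, and these sets cover $\Gamma$. By the Lebesgue number lemma, there are a finite grid $\{\rho_s\}$ and matrices $Y_s>0$ such that $Y_s$ satisfies (7) on the closed cells adjacent to $\rho_s$.

Inequality (7) is convex in $Y$, so the piecewise linear interpolant satisfies it throughout $\Gamma$. By compactness, this interpolant satisfies (17) with $\theta=1$ and some $\nu>0$. Theorem 3 and Theorem 2(ii) now give (c).

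**Part (II).** If (a) holds, Lemma 3 gives $\gamma_\nu^2\le(\mu^2+\varepsilon/|C|^2)^{-1}$, which implies (b).

Assume (b). Choose a constant $\Theta$ and a stabilizing controller
$$
\dot\xi=A_c\xi+B_cx,\qquad v=C_c\xi+D_cx
$$
for (6), whose worst gain $\bar\gamma$ satisfies $\bar\gamma|M_\Theta|<1$. For a given $\rho\in\mathcal P_\nu$, let $\mathcal T$ be the zero-state closed-loop operator from $\omega$ to $Cx$.

Let $\Pi$ be the orthogonal projector onto $\{\omega:B_2\omega\in\operatorname{im}B_1\}^\perp$. The ranges of $B_1$ and $B_2\Pi$ intersect trivially. Hence there is a matrix $\Lambda_0$ with $\Lambda_0B_1=I$ and $\Lambda_0B_2\Pi=0$. It satisfies $(I-B_1\Lambda_0)B_2=B_2\Pi$. Consider the protocol
$$
\dot\xi_i=A_c\xi_i+B_c\zeta_i,\qquad \dot\eta_i=(\Lambda_0A-D_c)\zeta_i-C_c\xi_i,\qquad u_i=c(\Lambda_0\zeta_i-\eta_i).\tag{20}
$$

Introduce the coordinates
$$
\tilde\xi=(H^{-1}\otimes I)\xi,\qquad y=(I\otimes\Lambda_0)e-(H^{-1}\otimes I)\eta,\qquad \hat e=e-(I\otimes B_1)y,
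$$
and write $v=(I\otimes C_c)\tilde\xi+(I\otimes D_c)e$. Then $u=c(H\otimes I)y$, and
$$
\begin{aligned}
\dot{\hat e}&=(I\otimes A)e-(I\otimes B_1)v+(F\otimes B_2\Pi)w,\\
\dot{\tilde\xi}&=(I\otimes A_c)\tilde\xi+(I\otimes B_c)e,\\
\dot y&=-c(H\otimes I)y+v+(F\otimes\Lambda_0B_2)w.
\end{aligned}
$$
Substitute $e=\hat e+(I\otimes B_1)y$. The vector $\chi=(\hat e,\tilde\xi)$ then obeys $N$ copies of the single-agent closed loop, driven by $(F\otimes\Pi)w$ and by bounded multiples of $y$.

Let $d_0$ be the norm of the initial closed-loop state. Let $\beta$ denote constants independent of $c\ge1$, $T$, $\rho$ and $w$. Stability of the single-agent loop and of $-H$ gives
$$
\|\chi\|\le\beta(d_0+\|w\|+\|y\|),\qquad \|y\|\le\beta d_0+\frac\beta c\big(\|\chi\|+\|y\|+\|w\|\big).
$$
For large $c$ it follows that $\|y\|\le\beta d_0+\beta c^{-1}\|w\|$. Also,
$$
z=(M\otimes\mathcal T\Pi)w+\tilde z,\qquad \|\tilde z\|\le\beta(d_0+\|y\|).
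$$
Put $\|w\|_\Theta^2=\sum_k\theta_k^{-1}\|w_k\|^2$. On $\Xi_2$ we obtain
$$
\|w\|_\Theta\le\|z\|_\Theta\le\big(\bar\gamma|M_\Theta|+\beta/c\big)\|w\|_\Theta+\beta d_0.
$$
Fix $c$ so large that the coefficient in parentheses is less than one. Then $\|w\|$, $\|y\|$ and $\|\chi\|$ are at most $\beta d_0$ for every $T$, and $\mathcal J\le\beta c^2d_0^2$.

With $w=0$, these estimates hold for every initial state and, by shift invariance of $\mathcal P_\nu$, for every initial time. For a linear system with bounded coefficients, such a uniform $L_2$ estimate implies exponential stability, with constants depending only on the two bounds [20]. Thus (20) is stabilizing. $\square$

**Remark 3.** Under the hypotheses of Theorem 4, the communication graph can affect the gain $c$ and the cost, but not the admissible coupling strengths or the rates admissible in part (II). Protocol (20) transmits no controller states, and its order does not depend on $N$. We give no exact algorithm for $\gamma_\nu$. Feasibility of (17) with constant $\theta$ is a sufficient test for $\mu\gamma_\nu<1$.

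## 4 Example

Let $x=(x^1,x^2)\in\mathbb R^r\times\mathbb R^r$, $\Gamma=[1,2]$, $R=I$, $C=I$, and
$$
A(\rho)=\begin{bmatrix}-\rho I&I\\0&0\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\I\end{bmatrix},\qquad B_2=\begin{bmatrix}I\\0\end{bmatrix},\qquad Y=\begin{bmatrix}I&-I\\-I&2I\end{bmatrix}.
$$
With $\theta=1$, the left side of (17) equals $(\mu^2-2\rho)I$. Hence, if $\mu<\sqrt2$, the gain $K=-c\,[I\ \ I]$ with large $c$ solves Problem 1 at every rate, for both uncertainty classes.

**Sharpness for memoryless couplings.** Let $\mu\ge\sqrt2$ and $\rho\equiv1$. Suppose $r\ge L$, or the coupling graph is bipartite. Pad the matrix $Z$ of Lemma 1 to $r$ columns, and stack its rows into a vector $v$ with blocks $v_k\in\mathbb R^r$. Put $p=(E'\otimes I)v\ne0$.

By (8), the blocks $m_k$ of $(F'\otimes I)p$ satisfy $|m_k|\ge\sqrt2|v_k|$. So there are constant contractions $\Delta_k$ with $m_k'\Delta_k=[v_k'\ \ {-v_k'}]$. For $w_k=\Delta_kz_k$ and any control,
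$$
\tfrac d{dt}\,p'e^1=p'(e^2-e^1)+v'(E\otimes I)(e^1-e^2)=0.
$$
The cost is infinite whenever $p'e^1(0)\ne0$. For these agents, the original problem of [1] is therefore solvable if and only if $\mu<\sqrt2$. In particular, there is no coupling graph for which $\mu$ in (17) can be replaced by a smaller number.

**Comparison on a ring.** Take $r=1$ and a bidirectional ring with all weights $a$. Lemma 1 gives $\mu\le4a$, with equality when the number of nodes is even. Tracking is thus guaranteed for every $N$ if $a<\sqrt2/4$, and this threshold is exact on even rings.

Now take the Riccati inequality of [1] for follower 1 at $\rho=1$. After nonnegative terms are dropped, its upper left entry gives
$$
-2Y_{11}+2Y_{12}+\mu_{01}^{-1}+N\mu_{01}a^2(Y_{11}^2+Y_{12}^2)<0.
$$
Minimizing over $Y_{11}$ and $Y_{12}$ shows that this requires $Na^2<2$. For $a=1/3$, the conditions of [1] fail for all $N\ge18$, while the protocol above works for every $N$.

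In the mass-spring-damper example of [1], $B_\perp'B_2=0$ and the first row of $A(\rho)$ is $[0\ \ 1]$. With the same $Y$, the left side of (17) is $-2+O(1/\theta)$. That network therefore admits a constant-gain protocol for any coupling strength and any parameter rate.

**The role of Assumption 2.** Take the agent above with $r=1$, $\rho\equiv1$ and $N=2$. Let edge 1 lead from node 1 to node 0 with $C_1=[0\ \ 3]$. Let edge 2 lead from node 2 to node 1 with $C_2=[3\ \ 3]$.

Under the centralized law $u_1=C_1e_1$, $u_2=u_1-C_2(e_1-e_2)$, the nominal loop is stable and $z_1$ decays exponentially regardless of $w$. The output $z_2$ is driven by $w_2$ alone, through $-3s/(s^2+4s+6)$, whose $H_\infty$ norm is $3/4$. So this law solves Problem 1 for $\Xi_2$.

Now let both followers observe only the leader, and use (4). The matrix $A+B_1K_1$ must be Hurwitz. The equilibrium $\bar x$ of $e_1$ for $w_1-w_2=1$ satisfies $\bar x^1-\bar x^2=1$, so $C_2\bar x-2C_1\bar x=3$. At least one of two cases occurs:

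- If $|C_1\bar x|\ge1$, then $e_1\equiv\bar x$ with $w=(1,0)$ gives a trajectory in $\Xi$.
- If $|C_2\bar x|\ge1$, then $e_1\equiv\bar x$, $e_2\equiv0$ with $w=(0,-1)$ gives a trajectory in $\Xi$.

In either case the cost is infinite. Without Assumption 2, statements (a) and (c) of Theorem 4(I) are therefore not equivalent in general.

## 5 Conclusions

For energy-bounded couplings with proportional output matrices, and communication rooted at the leader, solvability of the tracking problem is decided by the product of a single-agent $H_\infty$ level and the coupling index. Static protocols match arbitrary centralized controllers under slow variation. Dynamic protocols match stabilizing centralized LPV controllers at every prescribed rate.

For memoryless couplings, the design theorem strictly extends that of [1], and the index is sharp on every coupling graph. An exact criterion for every agent model in the memoryless class, and the least achievable cost, are not determined here.
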